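# PERFORMATIVE MULTI-OBJECTIVE OPTIMIZATION WITHOUT MULTIPLIER CURVATURE: THE EXACT RATE AND THE SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In performative multi-objective optimization, a model is trained on several objectives while its deployment shifts the data. The known convergence theorem for multi-gradient descent (MGD) and its proximal variant (PMGD) adds two hypotheses to those of scalar performative prediction: a curvature condition on the multipliers and a joint contraction inequality. We show that, on any domain with nonempty interior, these hypotheses exclude conflicting objectives, and we remove both. Below the scalar sensitivity threshold, MGD and PMGD converge linearly to a performative Pareto stationary point on every closed convex domain, and the PMGD multipliers converge as well. We determine the exact worst-case rate and stepsize range, which reduces the iteration bound from quadratic to linear in the condition number. At the threshold, the last-iterate residual has the tight rate $t^{-1/2}$, but for every stepsize the iterates can accumulate on an entire torus. Above the threshold, we bound the residual up to a floor of sharp order.

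## 1 INTRODUCTION

A lender that changes its scoring rule also changes the applications it receives. Performative prediction (Perdomo et al., 2020) models this by letting the data distribution $D(\theta)$ depend on the deployed model $\theta$. For one loss that is $\mu$-strongly convex and $L$-smooth, repeated gradient descent converges when the sensitivity $\varepsilon$ of $D$ is below $\mu/L$ (Mendler-Dünner et al., 2020).

The paper *Performative Multi-Objective Optimization* (Anonymous, 2027), cited below as [PMOO], extends this setting to several losses. Its algorithms, MGD and PMGD, combine the gradients using a multiplier that is recomputed after each deployment. Its main convergence results, Theorems 4.5 and 4.7, treat the motion of this multiplier as a perturbation. They therefore need the multiplier subproblem to be curved, and the perturbation to be smaller than the contraction margin of a fixed-weight step.

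We compare each step with the preceding step rather than with a limit point. In this comparison, updating the multiplier can only help. Our contributions are:

- We prove linear convergence under the scalar condition alone, including convergence of the PMGD multipliers. The result allows constraints, stateful environments and sampled gradients (Sec. 4.1).
- We show that on full-dimensional domains, Theorem 4.5 of [PMOO] applies only when all gradients vanish at a common point, and that the hypotheses of its Theorem 4.7 cannot hold (Sec. 4.1).
- We prove last-iterate residual bounds at and above the threshold. We also construct a bounded, nonconvergent trajectory exactly at the threshold, for arbitrarily small stepsizes. This is impossible with one objective (Sec. 4.2).
- We give matching examples for the rate, the stepsize range and the residual floor (Sec. 5).

For unconstrained MGD below the threshold, our argument reduces to Nadler's (1969) iteration for set-valued contractions. Appendix A describes this connection and other related work. Proofs are in Appendix C.

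## 2 PROBLEM SETUP

Let $\Theta\subseteq\mathbb R^d$ be nonempty, closed and convex, with normal cone $N_\Theta$. Let $m\ge2$ and let $\Delta_m$ be the probability simplex. Following [PMOO], define

$$J_i(\tilde\theta;\theta)=\mathbb E_{Z\sim D(\theta)}\ell_i(\tilde\theta;Z),\qquad g_i(\theta)=\nabla_1J_i(\theta;\theta),\qquad G(\theta)=[g_1(\theta),\dots,g_m(\theta)].$$

All distributions have finite first moments. The following two assumptions hold throughout.

**Assumption 2.1** (Convexity and smoothness). *For $\theta$ in a convex set that contains $\Theta$ and has nonempty interior, $\ell_i(\theta;z)$ is $\mu_i$-strongly convex in $\theta$, and $\nabla_\theta\ell_i$ is $L_i$-Lipschitz in each of $\theta$ and $z$. Here $\mu_i\ge0$ and $L_i>0$.*

**Assumption 2.2** (Sensitivity). *$W_1(D(\theta),D(\theta'))\le\varepsilon\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.*

We use the constants

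$$\alpha=\min_i(\mu_i-\varepsilon L_i),\qquad \Gamma=\max_i(1+\varepsilon)L_i,$$

which satisfy $-\Gamma<\alpha\le\Gamma$. The *threshold* is $\alpha=0$. The condition $\alpha>0$ is Assumption 4.2 of [PMOO].

**Definition 2.3** (Performative Pareto stationarity). The residual at $\theta\in\Theta$ is

$$R(\theta)=\min\{\|G(\theta)\lambda+n\|:\lambda\in\Delta_m,\ n\in N_\Theta(\theta)\}.$$

The point $\theta$ is *performative Pareto stationary* (PPS) if $R(\theta)=0$. A multiplier $\lambda\in\Delta_m$ *certifies* $\theta$ if $-G(\theta)\lambda\in N_\Theta(\theta)$.

A certified point minimizes $\sum_i\lambda_iJ_i(\cdot\,;\theta)$ over $\Theta$. At interior points, $R(\theta)$ equals the criticality measure $\|d(\theta)\|$ of [PMOO].

## 3 (PROXIMAL) MULTI-GRADIENT DESCENT AND ONE-STEP ANALYSIS

**Algorithm 1** (MGD for $\tau=0$, PMGD for $\tau>0$). Choose $\theta_0\in\Theta$, $\lambda_0\in\Delta_m$, $\eta>0$ and $\tau\ge0$. At time $t$, put $G_t=G(\theta_t)$ and let $(\theta_{t+1},\lambda_{t+1})$ be a saddle point of

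$$\min_{y\in\Theta}\max_{\lambda\in\Delta_m}\ \langle G_t\lambda,y-\theta_t\rangle+\frac1{2\eta}\|y-\theta_t\|^2-\frac{\eta\tau}2\|\lambda-\lambda_t\|^2. \tag{1}$$

A saddle point exists by the minimax theorem. The model $\theta_{t+1}$ is unique, and so is $\lambda_{t+1}$ when $\tau>0$. Without constraints, (1) becomes

$$\lambda_{t+1}\in\arg\min_{\lambda\in\Delta_m}\Big\{\tfrac12\|G_t\lambda\|^2+\tfrac\tau2\|\lambda-\lambda_t\|^2\Big\},\qquad \theta_{t+1}=\theta_t-\eta G_t\lambda_{t+1}. \tag{2}$$

These are the updates of [PMOO], which assumes that they stay in $\Theta$. Every run of (2) that stays in $\Theta$ is also a run of (1).

Write $s_t=\theta_{t+1}-\theta_t$. Optimality in $y$ gives

$$n_{t+1}:=-G_t\lambda_{t+1}-s_t/\eta\in N_\Theta(\theta_{t+1}).$$

Set $n_0=0$ and $u_t=-\eta(G_t\lambda_t+n_t)$. Thus $u_t$ is the step we would take with the new gradients if we kept the old multiplier and the old normal vector.

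**Lemma 3.1** (Updating the multiplier shortens the step). *For arbitrary matrices $G_t$ in (1),*

$$u_{t+1}=s_t-\eta(G_{t+1}-G_t)\lambda_{t+1}, \tag{3}$$

$$\|s_t\|^2+\|u_t-s_t\|^2\le\|u_t\|^2,\qquad 2\eta\sqrt\tau\,\|\lambda_{t+1}-\lambda_t\|\le\|u_t\|. \tag{4}$$

*If $G_t=G(\theta_t)$, then also $R(\theta_t)\le\|u_t\|/\eta$.*

Identity (3) involves a single multiplier. We therefore never need to estimate how the multiplier depends on the model.

## 4 CONVERGENCE ANALYSIS

### 4.1 Linear convergence below the threshold

**Theorem 4.1** (Convergence without multiplier curvature). *Suppose $\alpha>0$, $0<\eta<2/\Gamma$ and $\tau\ge0$. Put*

$$\rho=\max\{1-\eta\alpha,\ \eta\Gamma-1\}<1,\qquad C_0=\|G(\theta_0)\lambda_0\|.$$

(i) ***Models.*** *Every run of Algorithm 1 converges to a PPS point $\theta^\star$, and*

$$R(\theta_t)\le C_0\rho^t,\qquad \|\theta_t-\theta^\star\|\le\frac{\eta C_0}{1-\rho}\,\rho^t.$$

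(ii) ***PMGD multipliers.*** *If $\tau>0$, then $\lambda_t$ converges to a multiplier $\lambda^\star$ certifying $\theta^\star$, and*

$$\|\lambda_t-\lambda^\star\|\le\frac{C_0}{2\sqrt\tau\,(1-\rho)}\,\rho^t.$$

(iii) ***Unprojected runs.*** *If the run satisfies (2), then $\mathcal F=\{\lambda\in\Delta_m:G(\theta^\star)\lambda=0\}$ is nonempty and $\operatorname{dist}(\lambda_t,\mathcal F)=O(\rho^t)$, including when $\tau=0$.*

The rate does not depend on $m$, on $\tau$, or on how strongly the objectives conflict. The stepsize $\eta=2/(\Gamma+\alpha)$ gives $\rho=(\Gamma-\alpha)/(\Gamma+\alpha)$. The limit can depend on the initialization, as it must when there are several PPS points.

**Comparison with the earlier theorems.** Theorems 4.5 and 4.7 of [PMOO] assume that $\alpha>0$, that $\Theta$ is compact and invariant under (2), and that

$$r+cL_H/\sigma<1. \tag{5}$$

Here $r=(1-2\eta\alpha+\eta^2\Gamma^2)^{1/2}$, $c=\eta\sqrt m\,\sup_{\theta\in\Theta}\max_i\|g_i(\theta)\|$, and $L_H$ is a Lipschitz constant of $G^\top G$ on $\Theta$. The constant $\sigma>0$ must satisfy $\|G(\theta)x\|^2\ge\sigma\|x\|^2$ in the following cases.

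- In Theorem 4.5, $\theta$ is any point with $0\in\operatorname{conv}\{g_i(\theta)\}$, and $x$ is the difference between any $\lambda\in\Delta_m$ and its projection onto $\Delta_m\cap\ker G(\theta)$.
- In Theorem 4.7, $\theta$ is any point of $\Theta$ and $x$ is any vector orthogonal to $\mathbf 1$.

The contraction factors in those theorems are at least $r$. Squaring shows that $r\ge\rho$ and $r^2\ge1-\alpha^2/\Gamma^2$. Hence, even where (5) holds, the guaranteed number of iterations per digit of accuracy falls from order at least $(\Gamma/\alpha)^2$ to order $\Gamma/\alpha$. Moreover, (5) holds only in degenerate cases.

**Proposition 4.2** (The earlier hypotheses exclude conflict). *Let $\Theta$ have nonempty interior. Under the hypotheses of Theorem 4.5 of [PMOO], $0\in\operatorname{conv}\{g_i(\theta^\star)\}$ implies $g_1(\theta^\star)=\dots=g_m(\theta^\star)=0$. The hypotheses of Theorem 4.7 of [PMOO] are never satisfied.*

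Lemma 3.1 allows arbitrary matrices, so it also covers gradients that lag behind the model or are estimated from data.

**Corollary 4.3** (Stateful environments and samples). *Suppose $\alpha>0$, $0<\eta<2/\Gamma$ and $\tau\ge0$.*

(i) *Let the environment evolve by $Q_t=T(\theta_t;Q_{t-1})$, where*

$$W_1(T(\theta;Q),T(\theta';Q'))\le a\|\theta-\theta'\|+bW_1(Q,Q'),\qquad a>0,\quad 0\le b<1.$$

*Let $D(\theta)$ be the fixed point of $T(\theta;\cdot)$, and let $\varepsilon=a/(1-b)$. If $G_t$ is computed under $Q_t$, then $\theta_t$ converges linearly to a PPS point.*

(ii) *Suppose $\sum_i\mathbb E_{Z\sim D(\theta)}\|\nabla_\theta\ell_i(\theta;Z)-g_i(\theta)\|^2$ is bounded on $\Theta$. Fix $\kappa\in(\rho,1)$, and form $G_t$ by averaging over $\lceil\kappa^{-2t}\rceil$ fresh samples from $D(\theta_t)$. Then $\theta_t$ converges almost surely to a random PPS point $\theta^\star$, and $\mathbb E\|\theta_t-\theta^\star\|^2=O(1/N_t)$, where $N_t$ is the number of samples used so far.*

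### 4.2 Behavior at and above the threshold

For $\alpha\le0$, fixed-weight steps need not contract. The residual of the last iterate can still be controlled.

**Theorem 4.4** (Last-iterate residual). *Suppose $\alpha\le0$ and $\Theta$ has diameter $B<\infty$. Put*

$$\omega=\frac{\eta(\Gamma+\alpha)}2,\qquad \delta=\frac{2\eta|\alpha|\Gamma}{\Gamma+\alpha}.$$

*If $\omega<1$, then for every $\tau\ge0$ and $t\ge1$,*

$$R(\theta_t)^2\le\frac{11(1+\delta)B^2}{(1-\omega)\eta^2}\,\max\Big\{\frac1t,\ 3\delta\Big\}.$$

*In particular, $R(\theta_t)=O(t^{-1/2})$ when $\alpha=0$ and $\eta<2/\Gamma$.*

In this regime [PMOO] provides only its nonconvex Theorem 3.4. That result concerns the best MGD iterate, and its floor is proportional to $\varepsilon$, so it does not vanish at the threshold.

With one objective, $\alpha=0$ and $\eta<2/\Gamma$, the update is an averaged nonexpansive map. Its iterates converge on a compact domain by the Krasnosel'skii–Mann theorem. Steepest descent on several static convex objectives also converges, under a mild boundedness condition (Graña Drummond & Svaiter, 2005). Convergence can fail once there are several objectives and they are performative.

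**Theorem 4.5** (Nonconvergence at the threshold). *For every $\eta>0$ and $\tau\ge0$, there is an instance with $m=3$, $\mu_i=L_i=\varepsilon=1$ and $\Theta$ a ball in $\mathbb R^4$, together with an initialization, such that:*

(i) *the run stays in the interior of $\Theta$ and satisfies (2);*

(ii) *$R(\theta_t)$ lies between two positive multiples of $(t+1)^{-1/2}$;*

(iii) *the accumulation points of $\theta_t$ form a two-dimensional torus, and $\lambda_t$ does not converge.*

So the hypothesis $\alpha>0$ of Theorem 4.1 cannot be weakened to $\alpha\ge0$, however small the stepsize or strong the proximal term. The exponent $1/2$ in Theorem 4.4 is attained along a single trajectory.

## 5 EXAMPLES

**The rate and stepsize range are exact.** Fix $0<\mu\le L$ and $0\le\varepsilon<\mu/L$. For $\theta=(x_1,x_2,x_3)\in\Theta=\mathbb R^3$, let $D(\theta)$ be the point mass at $\varepsilon\theta$. Take the two losses

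$$\ell_\pm(\theta;z)=\tfrac12(\mu x_1^2+Lx_2^2+Lx_3^2)+L(z_2x_2-z_1x_1)\pm x_3.$$

Then $g_\pm(\theta)=(\alpha x_1,\Gamma x_2,Lx_3\pm1)$, and the PPS set is a segment of the third axis. On the plane $x_3=0$, the multiplier $(\frac12,\frac12)$ minimizes $\|G(\theta)\lambda\|$. Starting from this multiplier and $\theta_0=(1,1,0)$, both algorithms give

$$\theta_t=\big((1-\eta\alpha)^t,\ (1-\eta\Gamma)^t,\ 0\big).$$

The distance to the PPS set is at least $\rho^t$, and the run does not converge if $\eta\ge2/\Gamma$.

**The floor has the right order.** Let $\Theta\subset\mathbb C$ be the disc of radius 2, and let every loss be $\frac12|\theta-z|^2$. For $1<\varepsilon\le3$, choose $\phi$ with $\cos\phi=(3-\varepsilon^2)/(2\varepsilon)$, and let $D(\theta)$ be the point mass at $\varepsilon e^{\mathrm i\phi}\theta$. Take $\eta=\frac12$, so that $\omega=\frac12$ and $\delta=(\varepsilon^2-1)/2$. Each update multiplies $\theta$ by $(1+\varepsilon e^{\mathrm i\phi})/2$, which has modulus one. From $\theta_0=1$ we get $R(\theta_t)^2=|1-\varepsilon e^{\mathrm i\phi}|^2=4\delta$ for all $t$.

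## 6 CONCLUSION

Below the scalar sensitivity threshold, adaptive weighting has no cost in the worst case: MGD and PMGD converge at the rate of a fixed-weight method. At the threshold they still drive the residual to zero, but the deployed model can keep moving forever.

## A RELATED WORK

**Performative prediction.** The multi-objective framework, the PPS concept and PMGD come from [PMOO]. The scalar threshold is due to Perdomo et al. (2020) and Mendler-Dünner et al. (2020), and stateful environments to Brown et al. (2022). Appendix E.12 of [PMOO] bounds the sensitivity of the equilibrium distribution in the stateful model. Corollary 4.3(i) treats the dynamics in which that equilibrium has not been reached. Anagnostides et al. (2026) show that scalar stability becomes PPAD-hard slightly above the threshold, and they discuss algorithms other than retraining near it.

**Multi-objective optimization.** MGD goes back to Fliege & Svaiter (2000) and Désidéri (2012). For $\tau=0$, subproblem (1) is that of Graña Drummond & Iusem (2004). Static linear rates, such as those of Fliege et al. (2019), use descent of the objective values. That tool is unavailable here because the $g_i$ need not be gradient fields. The MGD direction is in general only $\frac12$-Hölder continuous (Svaiter, 2018; Huang & Chen, 2026), which obstructs a direct contraction proof.

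**Fixed-point iterations.** Unconstrained MGD moves from $\theta$ to the nearest point of $\operatorname{conv}\{\theta-\eta g_i(\theta)\}$. With this observation and Lemma C.1, that case of Theorem 4.1(i) follows from the argument of Nadler (1969). Lemma 3.1 extends the mechanism to proximal multipliers and constraints, and supplies the extra squared term needed for Theorem 4.4. The single-valued $t^{-1/2}$ residual rate is classical; see Cominetti et al. (2014). Convergence for set-valued nonexpansive maps has been studied under additional conditions (Sastry & Babu, 2005) and for generic maps (Bargetz et al., 2022). The method of prescribing an orbit and then extending the map, which we use for Theorem 4.5, appears in Genel & Lindenstrauss (1975).

## B DISCUSSION

**Limitations.** Our lower bounds concern MGD and PMGD with constant stepsizes, not all algorithms. We assume convex losses and do not improve the nonconvex theorem of [PMOO] in its full generality. Theorem 4.5 uses three objectives, and we do not know whether two suffice.

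## C PROOFS

### C.1 An auxiliary lemma

**Lemma C.1.** *Let $\theta,\theta'\in\Theta$ and $\lambda\in\Delta_m$. Put $x=\theta-\theta'$ and $y=(G(\theta)-G(\theta'))\lambda$. Then*

$$\Big\|y-\frac{\Gamma+\alpha}2x\Big\|\le\frac{\Gamma-\alpha}2\|x\|. \tag{6}$$

*Consequently $\|y\|\le\Gamma\|x\|$, $\langle y,x\rangle\ge\alpha\|x\|^2$, and $\|x-\eta y\|\le\max\{1-\eta\alpha,\eta\Gamma-1\}\|x\|$.*

*Proof.* If $f$ is $\mu_i$-strongly convex and $L_i$-smooth, then

$$\Big\|\nabla f(\theta)-\nabla f(\theta')-\frac{L_i+\mu_i}2x\Big\|\le\frac{L_i-\mu_i}2\|x\|. \tag{7}$$

For $C^2$ functions, this follows by integrating the Hessian. The general case follows by mollification in the interior of the domain and continuity up to its boundary.

Apply (7) to $J_i(\cdot\,;\theta)$. Replacing $D(\theta)$ by $D(\theta')$ changes the gradient at $\theta'$ by at most $L_iW_1(D(\theta),D(\theta'))\le\varepsilon L_i\|x\|$. Hence $g_i(\theta)-g_i(\theta')$ lies in the ball having the segment $[(\mu_i-\varepsilon L_i)x,\ (1+\varepsilon)L_ix]$ as a diameter. This ball lies inside the ball with diameter $[\alpha x,\Gamma x]$. The latter is convex, so it contains $y$, which is (6). The consequences follow from the triangle and Cauchy–Schwarz inequalities. □

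### C.2 Proof of Lemma 3.1

Substituting the definition of $n_{t+1}$ into that of $u_{t+1}$ gives (3). The residual bound holds because $n_t\in N_\Theta(\theta_t)$.

Optimality of $\lambda_{t+1}$ in (1) means that

$$\langle G_t^\top s_t-\eta\tau(\lambda_{t+1}-\lambda_t),\ \lambda-\lambda_{t+1}\rangle\le0\qquad\text{for all }\lambda\in\Delta_m.$$

Taking $\lambda=\lambda_t$ gives $\langle G_t(\lambda_{t+1}-\lambda_t),s_t\rangle\ge\eta\tau\|\lambda_{t+1}-\lambda_t\|^2$. Monotonicity of the normal cone gives $\langle n_{t+1}-n_t,s_t\rangle\ge0$. Since

$$u_t-s_t=\eta G_t(\lambda_{t+1}-\lambda_t)+\eta(n_{t+1}-n_t),$$

we obtain

$$\langle u_t-s_t,s_t\rangle\ge\eta^2\tau\|\lambda_{t+1}-\lambda_t\|^2\ge0.$$

Expanding $\|s_t+(u_t-s_t)\|^2$ proves the first inequality in (4). The second follows from $\langle u_t-s_t,s_t\rangle\le\|u_t\|^2/4$. □

### C.3 Proof of Theorem 4.1

By (3), Lemma C.1 and (4),

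$$\|u_{t+1}\|\le\rho\|s_t\|\le\rho\|u_t\|.$$

Thus $\|s_t\|\le\|u_t\|\le\eta C_0\rho^t$. This gives the residual bound. Summing the steps gives a limit $\theta^\star\in\Theta$ and the stated distance bound.

The normal cone has a closed graph, and $-u_t/\eta-G_t\lambda_t=n_t\in N_\Theta(\theta_t)$. Every accumulation point of $\lambda_t$ therefore certifies $\theta^\star$. One exists because $\Delta_m$ is compact, which proves (i).

If $\tau>0$, then (4) gives $\|\lambda_{t+1}-\lambda_t\|\le C_0\rho^t/(2\sqrt\tau)$. Summing proves (ii).

For a run of (2) we have $n_t=0$, so

$$\|G(\theta^\star)\lambda_t\|\le\|u_t\|/\eta+\Gamma\|\theta_t-\theta^\star\|=O(\rho^t).$$

By compactness, $\mathcal F$ is nonempty. Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. It gives $\operatorname{dist}(\lambda_t,\mathcal F)=O(\|G(\theta^\star)\lambda_t\|)$, which proves (iii). □

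### C.4 Proof of Proposition 4.2

Condition (5) forces $r<1$, hence $\eta<2\alpha/\Gamma^2\le2/\Gamma$. By Theorem 4.1(iii), some pair $(\theta^\star,\lambda^\star)\in\Theta\times\Delta_m$ satisfies $G(\theta^\star)\lambda^\star=0$. Fix any such pair. Put $\Sigma=\|G(\theta^\star)\|_{\rm op}$ and $F(\theta)=G(\theta)\lambda^\star$.

We first show that $L_H\ge\alpha\Sigma$. Since $\|\lambda^\star\|\le1$, the map $G^\top F$ is $L_H$-Lipschitz. By Rademacher's theorem, the Lipschitz map $G$ is differentiable at almost every interior point $\theta$. At such a point the Jacobian of $G^\top F$ is $G(\theta)^\top F'(\theta)+O(\|F(\theta)\|)$, with a uniform constant. By Lemma C.1, $F'(\theta)$ is invertible and $\|F'(\theta)^{-1}\|\le1/\alpha$. Therefore

$$L_H\ge\alpha\|G(\theta)\|_{\rm op}-O(\|F(\theta)\|).$$

These points are dense in $\Theta$. Letting $\theta\to\theta^\star$ proves the claim.

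Suppose $\Sigma>0$. Then some vertex of $\Delta_m$ lies outside $\ker G(\theta^\star)$. Either curvature hypothesis therefore applies to some nonzero $x$, and gives $\sigma\le\Sigma^2$. Also $c\ge\eta\Sigma$ and $r\ge1-\eta\alpha$. Thus

$$r+cL_H/\sigma\ge1-\eta\alpha+\eta\Sigma\cdot\alpha\Sigma/\Sigma^2=1,$$

contradicting (5). Hence $G(\theta^\star)=0$. Since $m\ge2$, this is incompatible with the curvature hypothesis of Theorem 4.7 of [PMOO]. □

### C.5 Proof of Corollary 4.3

**Stateful case.** Put $w_t=W_1(Q_{t+1},Q_t)$ and $q_i=\max\{1-\eta\mu_i,\eta L_i-1\}$. By (3), (4), (7) and the hypothesis on $T$,

$$\|s_{t+1}\|\le\|u_{t+1}\|\le\max_i\{q_i\|s_t\|+\eta L_iw_t\},\qquad w_{t+1}\le a\|s_{t+1}\|+bw_t.$$

We have $\max_i(q_i+\eta L_i\varepsilon)=\rho<1$. So we can choose $\kappa\in(b,1)$ close enough to 1 that $\varepsilon'=a\kappa/(\kappa-b)$ satisfies $\max_i(q_i+\eta L_i\varepsilon')\le\kappa$.

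Choose $K$ with $\|u_0\|\le K$ and $w_0\le\varepsilon'K$. Since $a+b\varepsilon'/\kappa=\varepsilon'$, induction gives $\|s_t\|\le\|u_t\|\le K\kappa^t$ and $w_t\le\varepsilon'K\kappa^t$. Thus $\theta_t$ converges linearly to some $\theta^\star$. Moreover,

$$W_1(Q_t,D(\theta^\star))\le a\|\theta_t-\theta^\star\|+bW_1(Q_{t-1},D(\theta^\star)),$$

so this distance tends to zero and $G_t\to G(\theta^\star)$. The closed-graph argument in C.3 shows that $\theta^\star$ is PPS.

**Sampled case.** Let $e_t$ be the largest column norm of $G_t-G(\theta_t)$. Then $\mathbb Ee_t^2=O(\kappa^{2t})$. By (3), (4) and Lemma C.1,

$$\|u_{t+1}\|\le\rho\|u_t\|+\eta(e_t+e_{t+1}).$$

Since $\rho<\kappa$, Minkowski's inequality gives $\|u_t\|_{L^2}=O(\kappa^t)$. Hence $\sum_t(\|u_t\|+e_t)<\infty$ almost surely, and C.3 again yields a PPS limit. Summing the steps in $L^2$ gives $\mathbb E\|\theta_t-\theta^\star\|^2=O(\kappa^{2t})$. Finally, $N_t=O(\kappa^{-2t})$. □

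### C.6 Proof of Theorem 4.4

**A bound on changes of the step.** By (3) and (6), we can write $u_t=(1-\omega)s_{t-1}+\omega v$ with $\|v\|\le\frac{\Gamma-\alpha}{\Gamma+\alpha}\|s_{t-1}\|$. Therefore

$$\|u_t\|^2+\frac{1-\omega}{\omega}\|u_t-s_{t-1}\|^2=(1-\omega)\|s_{t-1}\|^2+\omega\|v\|^2\le(1+\delta)\|s_{t-1}\|^2. \tag{8}$$

Convexity of the squared norm gives

$$(1-\omega)\|s_t-s_{t-1}\|^2\le\|s_t-u_t\|^2+\frac{1-\omega}\omega\|u_t-s_{t-1}\|^2.$$

Write $a_t=\|s_t\|^2$ and $C=1/(1-\omega)$. Combining the last two displays with (4) yields

$$a_t+C^{-1}\|s_t-s_{t-1}\|^2\le(1+\delta)a_{t-1}. \tag{9}$$

**Using the bounded domain.** Fix an integer $N\ge0$ and put $E=(1+\delta)^N$. Let $0\le p<q\le N$ and $n=q-p$. Iterating (9) gives $a_q\le Ea_t$ for $p\le t\le q$, and

$$a_q+C^{-1}\sum_{t=p+1}^q\|s_t-s_{t-1}\|^2\le Ea_p.$$

Summation by parts and Cauchy–Schwarz now give

$$\begin{aligned}
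\frac{(n+1)a_q}{E}\le\sum_{t=p}^qa_t
&=\langle s_q,\theta_{q+1}-\theta_p\rangle-\sum_{t=p+1}^q\langle s_t-s_{t-1},\theta_t-\theta_p\rangle\\
&\le B\Big(\|s_q\|+\sum_{t=p+1}^q\|s_t-s_{t-1}\|\Big)\le B\sqrt{(1+Cn)Ea_p}.
\end{aligned}$$

With $K=4CE^3B^2$, it follows that $a_q^2\le Ka_p/(4(n+1))$.

We claim that $a_q\le K/(q+1)$ for $0\le q\le N$. The case $q=0$ holds because $a_0\le B^2$. For $q\ge1$, take $p=\lfloor q/2\rfloor$. Both $p+1$ and $n+1$ are at least $(q+1)/2$, so the inductive hypothesis gives $a_q^2\le K^2/(q+1)^2$.

**Choosing the window.** The claim uses only (9) and the diameter bound, so it holds from any starting time. Given $t\ge1$, take $N=\min\{t-1,\lfloor1/(3\delta)\rfloor\}$, with $N=t-1$ if $\delta=0$. Start at time $t-1-N$. Then $E^3\le e$, and

$$a_{t-1}\le4eCB^2\max\{1/t,\ 3\delta\}.$$

By Lemma 3.1 and (8), $\eta^2R(\theta_t)^2\le(1+\delta)a_{t-1}$. Since $4e<11$, the theorem follows. □

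### C.7 Proof of Theorem 4.5

We prescribe a trajectory that turns quickly in one plane and spirals slowly in another. We then define fields that generate it and check that they come from admissible losses. The fields can fail to be monotone in the first plane, and the motion in the second plane compensates for this.

Identify $\mathbb R^4$ with $\mathbb C^2$, using $\langle x,y\rangle=\operatorname{Re}(x\bar y)$ in each factor. Put $\bar\eta=\eta/5000$ and $\bar\tau=\tau(5000/M)^2$, where $M>0$ is large enough that $\bar\eta\bar\tau\le0.01$.

**Step 1: the curve and the fields.** For $j=1,2,3$, let

$$c_j=2.05\,e^{2\pi\mathrm ij/3},\qquad \nu=\frac2{3(2.05)^2},\qquad \Lambda_j(y)=\frac13+\nu\langle c_j,y\rangle.$$

Then $\sum_j\Lambda_j(y)=1$ and $\sum_j\Lambda_j(y)c_j=y$. Also $\Lambda(y)\in\Delta_3$ whenever $|y|\le1.025$. Put $k=1+\nu\bar\eta\bar\tau\in[1,1.01]$.

Let $\xi_0$ be large. Each estimate below holds for all $\xi\ge\xi_0$ once $\xi_0$ is large enough, and implied constants may depend on $\bar\eta$. Define

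$$\zeta(\xi)=(1+\xi^{-1/4})e^{10\mathrm i\log\xi},\qquad \gamma(\xi)=(e^{\mathrm i\xi},\zeta(\xi)),\qquad h=h(\xi)=\frac{210\bar\eta}{\xi}.$$

The curve $\gamma$ is injective because $|\zeta|$ is strictly decreasing. Define the following functions of $\xi$:

$$w=\zeta(\xi+h)-\zeta(\xi),\qquad v=\frac{\gamma(\xi+h)-\gamma(\xi)}{\bar\eta},\qquad p_j=\zeta(\xi+h)-c_j,$$

$$f_j=-v+\Big(-k\,\frac{\langle p_j,w\rangle}{\sin h}\,\mathrm ie^{\mathrm i\xi},\ \ p_j\Big).$$

We regard $f_j(\xi)$ as the value of the $j$th field at $\gamma(\xi)$. Since $v=\bar\eta^{-1}(e^{\mathrm i\xi}(e^{\mathrm ih}-1),w)$,

$$\langle f_j,v\rangle=-\|v\|^2+\frac{1-k}{\bar\eta}\langle p_j,w\rangle=-\|v\|^2-\nu\bar\tau\langle p_j,w\rangle. \tag{10}$$

**Step 2: the algorithm follows the curve.** Set $\xi_{t+1}=\xi_t+h(\xi_t)$ and $\lambda_t=\Lambda(\zeta(\xi_t))$. At $\xi=\xi_t$ we have $\sum_j\lambda_{t+1,j}p_j=0$, so $\sum_j\lambda_{t+1,j}f_j=-v$. The model update in (2), with stepsize $\bar\eta$, therefore sends $\gamma(\xi_t)$ to $\gamma(\xi_{t+1})$.

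Consider the multiplier objective in (2), with fields $f_j$ and proximal weight $\bar\tau$. By (10), its $j$th partial derivative at $\lambda_{t+1}$ is

$$-\langle f_j,v\rangle+\nu\bar\tau\langle c_j,w\rangle=\|v\|^2+\nu\bar\tau\langle\zeta(\xi_{t+1}),w\rangle.$$

This does not depend on $j$, so $\lambda_{t+1}$ is a minimizer over $\Delta_3$. It is the only one, because the second components of the $f_j$ are affinely independent.

**Step 3: estimates.** Write $O_1(\xi^{-q})$ for a function that is $O(\xi^{-q})$ and whose derivative is $O(\xi^{-q-1})$. We have $\zeta^{(n)}=O(\xi^{-n})$ for each $n$, and

$$\xi|\zeta'|\to10,\qquad \xi^2|\zeta''|\to10\sqrt{101}<100.5,\qquad \langle\zeta,\zeta'\rangle=\tfrac12(|\zeta|^2)'=O_1(\xi^{-5/4}).$$

Taylor's formula with integral remainder gives $w=h\zeta'+O_1(\xi^{-4})$. Hence $w=O_1(\xi^{-2})$ and $w/\sin h=\zeta'+O_1(\xi^{-3})$. It follows that

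$$f_j=\Big(e^{\mathrm i\xi}(a+\mathrm ib_j),\ \ \zeta-c_j+O_1(\xi^{-2})\Big), \tag{11}$$

where the real functions $a$ and $b_j$ satisfy

$$0\le a=\frac{1-\cos h}{\bar\eta}=O_1(\xi^{-2}),\qquad b_j=-\frac{210}\xi+k\langle c_j,\zeta'\rangle+O_1(\xi^{-5/4}).$$

Since $1.01\cdot2.05\cdot100.5<210$ and $210+1.01\cdot2.05\cdot10<231$, we obtain

$$0\le b_j'\le\frac{420}{\xi^2},\qquad |b_j|\le\frac{231}\xi,\qquad \|f_j'\|\le\frac{250}\xi. \tag{12}$$

**Step 4: cocoercivity along the curve.** For $\xi\ge\xi_0$ and $\phi>0$, write $[F]=F(\xi+\phi)-F(\xi)$. We prove that

$$\langle[f_j],[\gamma]\rangle\ge10^{-4}\,\|[f_j]\|^2. \tag{13}$$

The error terms below are uniform in $\phi$ within each case.

*Case $\phi\le\xi^{7/8}$.* By (11), the first complex coordinate contributes exactly

$$\big(a(\xi)+a(\xi+\phi)\big)(1-\cos\phi)+[b_j]\sin\phi$$

to the left side of (13). By (12), $0\le[b_j]\le420\phi/\xi^2$. Also $\sin\phi\ge-0.22\phi$, since the minimum of $\sin\phi/\phi$ is $-0.2172\ldots$. This contribution is therefore at least $-92.4\,\phi^2/\xi^2$.

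Next, $[\zeta]=\phi\zeta'(\xi)+O(\phi^2/\xi^2)$, so $|[\zeta]|=(10+o(1))\phi/\xi$. By (11), the second coordinate contributes

$$|[\zeta]|^2+O(\phi^2/\xi^4)=(100+o(1))\phi^2/\xi^2.$$

The left side of (13) is thus at least $7\phi^2/\xi^2$. By (12), the right side is at most $6.25\,\phi^2/\xi^2$.

*Case $\phi>\xi^{7/8}$.* Comparing moduli gives

$$|[\zeta]|\ge\xi^{-1/4}-(\xi+\xi^{7/8})^{-1/4}\ge\tfrac15\xi^{-3/8}.$$

By (11) and (12), $[f_j]=(0,[\zeta])+O(1/\xi)$, and $[\gamma]$ is bounded. So both $\langle[f_j],[\gamma]\rangle$ and $\|[f_j]\|^2$ equal $|[\zeta]|^2+O(1/\xi)=(1+o(1))|[\zeta]|^2$. This proves (13).

**Step 5: the losses.** On the scaled curve, define

$$P_j(M\gamma(\xi))=M\big(\gamma(\xi)-f_j(\xi)/5000\big).$$

Expanding the square and using (13) shows that $P_j$ is 1-Lipschitz. Kirszbraun's (1934) theorem states that a 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a 1-Lipschitz extension to the whole space. Extend each $P_j$ to $\mathbb R^4$ in this way.

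Let $\Theta$ be the ball of radius $2M$ about the origin, let $D(\theta)$ be the point mass at $\theta$, and set

$$\ell_j(\theta;z)=\tfrac12\|\theta-P_j(z)\|^2.$$

Assumptions 2.1 and 2.2 hold with $\mu_j=L_j=\varepsilon=1$, and $g_j(M\gamma(\xi))=Mf_j(\xi)/5000$. By Step 2 and the definitions of $\bar\eta$ and $\bar\tau$, the sequence $(\theta_t,\lambda_t)$ with $\theta_t=M\gamma(\xi_t)$ is the run of (2) with parameters $\eta$ and $\tau$. Since $\|\gamma\|<2$, this proves (i).

For (ii), note that $\xi\|v\|\to210$, while

$$\nu\bar\tau|\langle p_j,w\rangle|\le0.01\,|p_j|\,|w|/\bar\eta\le70/\xi^2.$$

By (10), $\langle f_j,v\rangle\le-\|v\|^2/2$ for every $j$. Every convex combination of the $f_j$ therefore has norm at least $\|v\|/2$, and one such combination equals $-v$. Hence $R(\theta_t)$ has exact order $1/\xi_t$. The recursion $\xi_{t+1}^2=\xi_t^2+420\bar\eta+h(\xi_t)^2$ gives $\xi_t^2/t\to420\bar\eta$, which proves (ii).

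For (iii), $\zeta(\xi)$ accumulates exactly on the unit circle. Over an interval of length $2\pi$, it moves by $O(1/\xi)$ while $e^{\mathrm i\xi}$ makes a full turn. So $\gamma$ accumulates exactly on the torus $\{(x,y):|x|=|y|=1\}$. Since $\xi_t\to\infty$ and $\xi_{t+1}-\xi_t\to0$, the sequence $\gamma(\xi_t)$ has the same accumulation set. Finally, $\Lambda$ is affine and injective, so $\lambda_t=\Lambda(\zeta(\xi_t))$ does not converge. □
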